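\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\defeq}{:=}
\newcommand{\what}[1]{\widehat{#1}}
\newcommand{\wtheta}{\what{\theta}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\opnorm}[1]{\lVert #1 \rVert_{\mathrm{op}}}
\newcommand{\lfro}[1]{\lVert #1 \rVert_{\mathrm{F}}}
\newcommand{\lp}[2]{\bigl\lVert #1 \bigr\rVert_{L^{#2}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\newcommand{\ropt}{r_\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\vol}{vol}
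\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\sure}{SURE}
\DeclareMathOperator{\msure}{MSURE}

\begin{document}

\title{A median Stein formula and the price of tuning\\
  bagged estimators of a Gaussian mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study tuning over a finite family $S$ of nonlinear estimators in the
  $n$-dimensional Gaussian sequence model with known variance $\sigma^2$.
  Each candidate is an arbitrary measurable fitting procedure, bagged by
  averaging over Gaussian perturbations of the data of a fixed relative
  size. When $|S|$ and the normalized variances of the procedures are
  polynomial in $n$, we construct a convex combination whose risk exceeds
  that of the best bagged candidate by $O(\sigma^2 \log|S| \log^2 n)$, and
  we show that order $\sigma^2 \log|S| \log n$ is unavoidable. For
  procedures with bounded Lipschitz constant, the two bounds match in
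  order. The main tool replaces the divergence in Stein's unbiased risk
  estimate by the median eigenvalue of a small random sketch of the
  Jacobian. For polynomial maps, this median estimates the realized
  optimism with a self-normalized error bound that is free of the dimension
  and of the coefficients.
\end{abstract}

\section{Introduction and setting}

\citet{TibshiraniRo19} ask how much an estimator's apparent error
understates its true error once the same data have been used to tune it.
Their setting, and ours, is the model
\begin{equation}
  \label{eqn:model}
  Y = \theta_0 + Z, \qquad Z \sim \normal(0, \sigma^2 I_n),
\end{equation}
with $\sigma^2$ known and $\theta_0 \in \R^n$ unrestricted. We are given
estimators $\wtheta_s : \R^n \to \R^n$ indexed by a finite set $S$ with
$|S| \ge 2$. Their losses, their risks, and the normalized oracle risk are
\begin{equation*}
  \ell_s \defeq \norm{\wtheta_s(Y) - \theta_0}^2, \qquad
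  R(s) \defeq \Risk(\wtheta_s) = \E[\ell_s], \qquad
  \ropt \defeq \frac{1}{\sigma^2} \min_{s \in S} R(s).
\end{equation*}
The standard way to choose $s$ is to minimize Stein's unbiased risk
estimate~\cite{Stein81},
\begin{equation*}
  \sure(s) \defeq \norm{Y - \wtheta_s(Y)}^2
  + 2 \sigma^2 \tr \nabla \wtheta_s(Y).
\end{equation*}
The \emph{excess optimism} is the amount by which the expected minimum of
this criterion falls below $n\sigma^2$ plus the risk of the chosen
estimator. For linear smoothers $\wtheta_s(y) = H_s y$ with
$\opnorm{H_s} \le h$, where $h \ge 1$, \citet{CauchoisAlDu21} prove that
the excess optimism, and with it the excess risk over the oracle, is at most
a constant multiple of
\begin{equation}
  \label{eqn:linear-bound}
  \sigma^2 \sqrt{\ropt \log |S|}
  + \sigma^2 h \log|S| \Big(1 + \log_+ \frac{h^2 \log |S|}{\ropt}\Big).
\end{equation}
If we may average the candidates, the term involving $\sqrt{\ropt}$ can be
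removed from the excess risk. A remainder of order $\sigma^2 \log |S|$ is
achievable for projections~\cite{LeungBa06}, for commuting positive
semidefinite smoothers~\cite{DalalyanSa12}, and for affine estimators of
bounded operator norm~\cite{Bellec18}; see also~\cite{Peng26}.

These results rely on linearity. For Lipschitz estimators, the general
bounds of \citet[Sec.~3.3]{BellecZh21} grow polynomially with $|S|$ and
involve the size of the Jacobians. \citet{BaraudGiHu14} allow arbitrary
estimators, at the cost of a leading constant above one and of approximating
each candidate by linear subspaces. One can also fit on $Y + \tau V$ and tune
on the independent vector $Y - V/\tau$, where
$V \sim \normal(0, \sigma^2 I_n)$ is simulated
noise~\cite{Nemirovski00, OliveiraLeTi24}. For a linear smoother, this
raises the benchmark by $\tau^2 \sigma^2 \lfro{H_s}^2$ and leaves a remainder
of order $\sigma^2 (1 + \tau^{-2}) \log|S|$, so the square root
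in~\eqref{eqn:linear-bound} returns. \citet[Sec.~3.3]{DalalyanSa12} pose the
nonlinear case as an open problem, and they doubt that a general family
admits an oracle inequality with leading constant one and optimal remainder
unless the data are split. We show that for bagged estimators their doubt is
justified, but only by logarithmic factors.

\paragraph{Bagged estimators}
Fix $\tau > 0$. Given any measurable \emph{base procedure}
$f_s : \R^n \to \R^n$, its bagged version at level $\tau$ is
\begin{equation}
  \label{eqn:bagged}
  \wtheta_s(y) \defeq \E[f_s(y + \tau V)],
  \qquad V \sim \normal(0, \sigma^2 I_n).
\end{equation}
This is the parametric form of bagging~\cite{Breiman96}, also called output
smearing~\cite{Breiman00} or bootstrap smoothing~\cite{Efron14}. It leaves
linear smoothers unchanged. Our one requirement on the base procedures is a
finite variance: for some $v < \infty$,
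\begin{equation}
  \label{eqn:variance}
  \E\big[\norm{f_s(Y + \tau V) - \E f_s(Y + \tau V)}^2\big]
  \le \sigma^2 v \quad \text{for all } s \in S.
\end{equation}
This makes~\eqref{eqn:bagged} finite and smooth in $y$, with
$\nabla \wtheta_s(y) = (\tau \sigma^2)^{-1} \E[f_s(y + \tau V) V^T]$. The
base procedures themselves may be discontinuous.

\paragraph{The realized optimism and a median}
For $u = \wtheta_s - \wtheta_t$, expanding squares gives
\begin{equation}
  \label{eqn:loss-difference}
  \ell_s - \ell_t = \norm{Y - \wtheta_s(Y)}^2 - \norm{Y - \wtheta_t(Y)}^2
  + 2 \ip{Z}{u(Y)}.
\end{equation}
Only the \emph{realized optimism} $\ip{Z}{u(Y)}$ is unobserved. Averaging
two fits reduces their mean loss by a multiple of $\norm{u(Y)}^2$, which can
absorb an estimation error proportional to $\sigma \norm{u(Y)}$. Stein's
estimate $\sigma^2 \tr \nabla u(Y)$ does not have this accuracy in general.
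By the second-order Stein formula~\cite[Thm.~2.1]{BellecZh21}, for any smooth
$u$ such that $u(Y)$ and $\nabla u(Y)$ are square integrable,
\begin{equation}
  \label{eqn:second-order-stein}
  \E\big[(\ip{Z}{u(Y)} - \sigma^2 \tr \nabla u(Y))^2\big]
  = \sigma^2 \E \norm{u(Y)}^2 + \sigma^4 \E \tr\big((\nabla u(Y))^2\big),
\end{equation}
and the Jacobian can be large at points where $u$ is small.

We therefore change the estimate. Let $k = 2j + 1$ for an integer $j \ge 1$,
and draw $W \in \R^{n \times k}$ with i.i.d.\ $\normal(0, \sigma^2)$ entries,
independently of $Y$. For $B \in \R^{k \times k}$, let $\med(B)$ be the
median, that is the $(j+1)$st largest, eigenvalue of $\frac12 (B + B^T)$.
Define
\begin{equation}
  \label{eqn:median-def}
  T(u) \defeq \med\big(W^T \nabla u(Y) W\big).
\end{equation}
The \emph{mean} of the same eigenvalues is the usual Monte Carlo estimate of
$\sigma^2 \tr \nabla u(Y)$~\cite{Girard89, RamaniBlUn08}. The median is
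biased in general, but we will see that it has the accuracy we need.

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\opnorm{\cdot}$ and
$\lfro{\cdot}$ for the operator and Frobenius norms, and
$\gamma_1(A) \ge \gamma_2(A) \ge \cdots$ for singular values. The Jacobian of
$u$ has entries $[\nabla u]_{ab} = \partial u_a / \partial y_b$. For a random
variable $X$ we set $\lp{X}{p} = (\E|X|^p)^{1/p}$. The unit sphere in
$\R^{k+1}$ is $\sphere^k$, and $\chi_i$ denotes the norm of a standard
Gaussian vector in $\R^i$. The letters $c$ and $C$ stand for positive
constants that can change between appearances and, unless we say otherwise,
depend only on their subscripts. Probabilities and risks include the
randomness of $W$.

\section{Bounds on the optimism and the excess risk}

We begin with polynomial maps, for which the median satisfies an explicit
moment inequality.

\begin{theorem}
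  \label{theorem:median}
  Let $u : \R^n \to \R^n$ be a nonzero map whose coordinates are polynomials
  of degree at most $d$. In the model~\eqref{eqn:model}, for every
  $\theta_0$ and every $j \ge 1$,
  \begin{equation*}
    \E\left[\left(
      \frac{|T(u) - \ip{Z}{u(Y)}|}{\norm{W^T u(Y)}}\right)^{j}\right]
    \le (2d + 4)^j.
  \end{equation*}
  Consequently, with probability at least $1 - 2e^{-j}$,
  \begin{equation*}
    |T(u) - \ip{Z}{u(Y)}| \le 11 (d + 2) \, \sigma \sqrt{k} \, \norm{u(Y)}.
  \end{equation*}
\end{theorem}

We use the median in two tuning rules. The first selects a single candidate:
\begin{equation*}
  \what{s} \in \mathop{\rm argmin}_{s \in S} \msure(s), \qquad
  \msure(s) \defeq \norm{Y - \wtheta_s(Y)}^2 + 2 T(\wtheta_s).
\end{equation*}
The second averages. Suppressing the argument $Y$, we estimate the loss
difference~\eqref{eqn:loss-difference} by
\begin{equation*}
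  \Delta_{st} \defeq \norm{Y - \wtheta_s}^2 - \norm{Y - \wtheta_t}^2
  + 2 T(\wtheta_s - \wtheta_t).
\end{equation*}
For a probability vector $\pi$ on $S$, write
$\wtheta_\pi = \sum_s \pi_s \wtheta_s$, and let $\what{\pi}$ be a measurable
minimizer of $\max_{t \in S} \Phi(\pi, t)$, where
\begin{equation}
  \label{eqn:objective}
  \Phi(\pi, t) \defeq \sum_{s \in S} \pi_s \Big(\Delta_{st}
  + \frac12 \norm{\wtheta_s - \wtheta_t}^2
  - \norm{\wtheta_s - \wtheta_\pi}^2\Big).
\end{equation}
As $\Phi(\pi, t)$ equals $\norm{\wtheta_\pi}^2$ plus a linear function of
$\pi$, this is a convex quadratic program. It is a pairwise form of
$Q$-aggregation~\cite{DaiRiZh12, Bellec18}; we need pairs because the median
is not additive.

\begin{theorem}
  \label{theorem:oracle}
  In the model~\eqref{eqn:model}, let $\delta \in (0, 1]$ and
  $\Lambda = \log(|S| / \delta)$, and take
  $j = \max\{4, \lceil \log(|S|^2/\delta) \rceil\}$. Assume one of the
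  following conditions, and define $P$ accordingly, with sufficiently large
  constants.
  \begin{enumerate}
  \item[(a)] Each $\wtheta_s$ is a polynomial map of degree at most $d$, and
    $P = C (d + 1)^2 \Lambda$.
  \item[(b)] Each $\wtheta_s$ is the bagged version~\eqref{eqn:bagged} of a
    measurable $f_s$ satisfying~\eqref{eqn:variance}, and
    \begin{equation*}
      P = C_\tau \, \Lambda \, \big(\Lambda + \log(1 + v)\big)^2 .
    \end{equation*}
  \item[(c)] The estimators are as in (b), each $f_s$ is $h$-Lipschitz, and
    $P = C_{\tau, h} \, \Lambda \log(e + v / \Lambda)$.
  \end{enumerate}
  Then the averaged estimator satisfies
  \begin{equation}
    \label{eqn:sharp-oracle}
    \P\Big(\norm{\wtheta_{\what{\pi}} - \theta_0}^2
      > \min_{s \in S} \ell_s + \sigma^2 P\Big) \le \delta
    \quad \text{and} \quad
    \Risk(\wtheta_{\what{\pi}})
      \le \E\Big[\min_{s \in S} \ell_s\Big] + \sigma^2 P,
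  \end{equation}
  and the selected estimator satisfies
  \begin{equation}
    \label{eqn:selection}
    \max\Big\{
      \E\big|\ell_{\what{s}} + \norm{Z}^2 - \msure(\what{s})\big|, ~
      \Risk(\wtheta_{\what{s}}) - \min_{s \in S} R(s) \Big\}
    \le \sigma^2 \big(\sqrt{\ropt P} + P\big).
  \end{equation}
\end{theorem}

Neither rule requires knowledge of $d$, $v$, or $h$, and for the bounds in
expectation we may take $\delta = 1$. The first entry of the maximum
in~\eqref{eqn:selection} bounds the absolute value of the excess optimism of
$\msure$. Our last theorem shows that a remainder of order
$\sigma^2 \log |S|$ is impossible for these families, whatever the method.

\begin{theorem}
  \label{theorem:lower}
  Let $m \ge 1$ and $N \ge 24$ be integers, $n = mN$, and
  $S = \{-1, 1\}^m$. For a family $\{\wtheta_s\}_{s \in S}$ define
  \begin{equation*}
    \mathfrak{M} \defeq \inf_{\widetilde{\theta}} \sup_{\theta_0 \in \R^n}
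    \Big\{\Risk(\widetilde{\theta}) - \min_{s \in S} R(s)\Big\},
  \end{equation*}
  where the infimum is over all, possibly randomized, estimators.
  \begin{enumerate}
  \item[(i)] For each $\tau > 0$, there are $1$-Lipschitz base procedures
    whose bagged versions have
    \begin{equation*}
      \mathfrak{M} \ge \frac{\sigma^2 m \log N}{256 (2 + \tau^2)}.
    \end{equation*}
  \item[(ii)] For each integer $1 \le d \le \log N - 1$, there are
    polynomial estimators of degree at most $d$ with
    $\mathfrak{M} \ge c \, \sigma^2 d m$.
  \end{enumerate}
\end{theorem}

The proofs begin in Section~\ref{sec:proof-median}. Before them, we compare
these results with the linear theory and apply them to some familiar
procedures.

\subsection{Linear smoothers and polynomial estimators}

With $d = 1$, inequality~\eqref{eqn:selection} has the order
$\sigma^2(\sqrt{\ropt \log|S|} + \log |S|)$. This is the
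bound~\eqref{eqn:linear-bound} with neither the operator norm nor the extra
logarithm. Likewise, \eqref{eqn:sharp-oracle} recovers the rate
in~\cite[Thm.~2.1]{Bellec18} without its dependence on the operator norms.

Ordinary SURE has no such guarantee. Take $n = 1$, $\sigma = 1$, and
$\theta_0 = 0$, with the two candidates $y \mapsto 0$ and $y \mapsto -Ky$.
SURE prefers the second exactly when $Y^2 < 2/(K + 2)$, so as $K \to \infty$
the tuned estimator has risk of order $\sqrt{K}$, while the oracle risk is
zero. Both candidates are their own bagged versions, with
$v = (1 + \tau^2) K^2$. Hence SURE tuning can lose a power of $v$ where
Theorem~\ref{theorem:oracle}(b) loses a power of $\log v$.

For any fixed degree, Theorems~\ref{theorem:oracle}(a)
and~\ref{theorem:lower}(ii) show that the worst-case excess risk has the same
order $\sigma^2 \log|S|$ as in the linear case. In high enough dimension, its
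growth with the degree is between $d$ and $d^2$.

Theorem~\ref{theorem:median} also extends to correlated noise. If $Z$ and the
columns of $W$ are i.i.d.\ $\normal(0, \Sigma)$, applying it to
$z \mapsto \Sigma^{1/2} u(\theta_0 + \Sigma^{1/2} z)$ gives the same tail
bound with $\norm{\Sigma^{1/2} u(Y)}$ in place of $\sigma \norm{u(Y)}$.
Computing $T(u)$ then takes only $k$ samples of pure noise, and $\Sigma$
itself need not be known.

\subsection{Examples of bagged estimators}

Suppose that each base procedure fits the data at least as well as the zero
vector does, so $\norm{y - f_s(y)} \le \norm{y}$. This holds, on any design,
for best subset selection, forward stepwise regression, greedily grown
regression trees, least squares with a nonnegative penalty vanishing at zero,
and the SURE-tuned projections of~\cite{TibshiraniRo19}. Then
$\norm{f_s(y)} \le 2 \norm{y}$, and \eqref{eqn:variance} holds with
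$v = 4(\norm{\theta_0}^2 / \sigma^2 + (1 + \tau^2) n)$. If $n \ge 2$ and both
$|S|$ and $\norm{\theta_0} / \sigma$ are at most $n^a$, we obtain
\begin{equation}
  \label{eqn:black-box}
  \Risk(\wtheta_{\what{\pi}})
  \le \min_{s \in S} R(s) + C_{\tau, a} \, \sigma^2 \log|S| \, \log^2 n .
\end{equation}
The family may mix procedures of different kinds. The
bound~\eqref{eqn:black-box} holds whenever $v$ and $|S|$ are polynomial in
$n$, and over this class Theorem~\ref{theorem:lower}(i) shows that at most
one factor of $\log n$ can be removed.

Next consider least squares with a convex penalty, such as the lasso, trend
filtering, or nuclear norm regularization. The fitted values are
$1$-Lipschitz in $y$, so \eqref{eqn:variance} holds with $v = (1 + \tau^2) n$
for every $\theta_0$. Theorem~\ref{theorem:oracle}(c) gives, for the bagged
fits,
\begin{equation*}
  \Risk(\wtheta_{\what{\pi}})
  \le \min_{s \in S} R(s)
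  + C_\tau \, \sigma^2 \log|S| \, \log\Big(e + \frac{n}{\log|S|}\Big).
\end{equation*}
By Theorem~\ref{theorem:lower}(i), for fixed $\tau$ and $n \ge 24 \log_2|S|$
this is the exact worst-case order over $1$-Lipschitz base procedures.
(For other values of $n$ and $|S|$ in this range, pad the construction with
zero coordinates and repeated candidates.)

In all of these statements the benchmark is the best \emph{bagged} candidate,
and bagging means the exact Gaussian average~\eqref{eqn:bagged}. We do not
analyze resampling of cases or the Monte Carlo error from finitely many
refits. We also do not know whether the last logarithm
in~\eqref{eqn:black-box} is needed.

\subsection{Proof of Theorem~\ref{theorem:median}}
\label{sec:proof-median}

We rotate the true noise into the simulated noise. This produces a polynomial
vector field on a sphere whose derivative contains the estimation error, and
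a count of zeros shows that this derivative is rarely large in many
directions at once. Combining Gaussian rotations with zero counting is an
idea of \citet{Kane11}, and the next lemma is a relative of his strong
anticoncentration inequality~\cite{Kane17}. For a smooth map $F$ on a sphere,
$\partial F(\omega)$ denotes its derivative restricted to the tangent space
$\omega^\perp$.

\begin{lemma}
  \label{lemma:sphere}
  Let $k = 2j + 1$, let $F : \R^{k+1} \to \R^{k+1}$ be a polynomial map of
  degree at most $D \ge 1$, and let $\omega$ be uniform on $\sphere^k$. Then
  \begin{equation*}
    \E\left[\left(\frac{\gamma_{j+1}(\partial F(\omega))}
      {\norm{F(\omega)}}\right)^{j} \indic{F(\omega) \neq 0}\right]
    \le (2D)^j.
  \end{equation*}
\end{lemma}
\noindent
Section~\ref{sec:proof-sphere} contains the proof.

By translating and rescaling $u$, we may assume $\theta_0 = 0$ and
$\sigma = 1$. Define
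\begin{equation}
  \label{eqn:B-def}
  B(u) \defeq W^T \nabla u(Y) W - \ip{Z}{u(Y)} I_k,
  \quad \text{so that} \quad
  T(u) - \ip{Z}{u(Y)} = \med(B(u)).
\end{equation}
Let $G = [Z ~\, W] \in \R^{n \times (k+1)}$, and consider the map
\begin{equation*}
  F_G(\omega) \defeq (I_{k+1} - \omega \omega^T) \, G^T u(G \omega),
\end{equation*}
which for each $G$ is a polynomial in $\omega$ of degree at most $d + 2$. At
$e_0 = (1, 0, \ldots, 0)$ we have $G e_0 = Z$ and
$G^T u(Z) = (\ip{Z}{u(Z)}, W^T u(Z))$. The product rule gives, for
$x \in \R^k$,
\begin{equation}
  \label{eqn:derivative}
  F_G(e_0) = \begin{bmatrix} 0 \\ W^T u(Z) \end{bmatrix},
  \qquad
  \partial F_G(e_0) \begin{bmatrix} 0 \\ x \end{bmatrix}
  = \begin{bmatrix} - x^T W^T u(Z) \\ B(u) x \end{bmatrix}.
\end{equation}
Because $u$ is a nonzero polynomial, $u(Z)$ and $F_G(e_0)$ are nonzero almost
surely.

Write $\gamma = \gamma_{j+1}(\partial F_G(e_0))$. By~\eqref{eqn:derivative},
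there is a subspace of $\R^k$ of dimension $k - j = j + 1$ on which
$\norm{B(u) x} \le \gamma \norm{x}$, and therefore
$|x^T B(u) x| \le \gamma \norm{x}^2$. The Courant--Fischer theorem expresses
the median eigenvalue both as a max-min and as a min-max over subspaces of
dimension $j + 1$. The two expressions give
\begin{equation}
  \label{eqn:median-by-singular}
  |\med(B(u))| \le \gamma_{j+1}(\partial F_G(e_0)).
\end{equation}

Now let $O$ be a uniformly random orthogonal matrix of size $k + 1$,
independent of $G$. Then $GO$ has the law of $G$, and
$F_{GO}(\omega) = O^T F_G(O \omega)$. Thus
$\gamma_{j+1}(\partial F_G(e_0)) / \norm{F_G(e_0)}$ has the law of
$\gamma_{j+1}(\partial F_G(\omega)) / \norm{F_G(\omega)}$, where
$\omega = O e_0$ is uniform on $\sphere^k$ and independent of $G$. Apply
Lemma~\ref{lemma:sphere} conditionally on $G$ with $D = d + 2$. Together
with~\eqref{eqn:B-def}--\eqref{eqn:median-by-singular}, this proves the moment
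bound.

By Markov's inequality, the ratio in the theorem exceeds $e(2d + 4)$ with
probability at most $e^{-j}$. The variable $\norm{W^T u(Z)} / \norm{u(Z)}$
has the law of $\chi_k$, so it exceeds $\sqrt{k} + \sqrt{2j} \le 2 \sqrt{k}$
with probability at most $e^{-j}$. Since $4e < 11$, the tail bound follows.

\subsection{Proof of Theorem~\ref{theorem:oracle}}
\label{sec:proof-oracle}

We again take $\sigma = 1$. The following lemma, proved in
Section~\ref{sec:proof-single}, puts the three cases in a common form.

\begin{lemma}
  \label{lemma:single}
  Let $j \ge 4$, and let $u : \R^n \to \R^n$ and $P_0$ satisfy one of the
  following, with sufficiently large constants.
  \begin{enumerate}
  \item[(a)] $u$ is a polynomial map of degree at most $d$, and
    $P_0 = C (d + 1)^2 k$.
  \item[(b)] $u$ is the bagged version of a measurable $f$
    satisfying~\eqref{eqn:variance}, and
    $P_0 = C_\tau k (k + \log(1 + v))^2$.
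  \item[(c)] $u$ is as in (b), $f$ is $h$-Lipschitz, and
    $P_0 = C_{\tau, h} k \log(e + v/k)$.
  \end{enumerate}
  Then there is a random variable $Q \ge 0$ such that, almost surely,
  \begin{equation}
    \label{eqn:single}
    |T(u) - \ip{Z}{u(Y)}| \le \sqrt{Q} \, \norm{u(Y)} + Q,
    \quad \text{and} \quad
    \E[(Q - P_0)_+] \le e^{-j} P_0 .
  \end{equation}
\end{lemma}

Apply the lemma to each map $\wtheta_s - \theta_0$, and to
$\wtheta_s - \wtheta_t$ for each unordered pair $\{s, t\}$. As $T(-u) = -T(u)$,
this covers both orders of each pair. There are at most $|S|^2$ such maps. In
cases (b) and (c), they are bagged versions of maps with variance at most
$4v$ and, in case (c), Lipschitz constant at most $2h$. One value of $P_0$
therefore serves for all of them. Since $\Lambda \le k \le C \Lambda$, we can
choose the constants in the theorem so that $P \ge 128 P_0$.

From now on let $Q$ be the maximum of the random variables the lemma
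provides. Then $\E[(Q - P_0)_+] \le |S|^2 e^{-j} P_0 \le \delta P_0$, so
\begin{equation}
  \label{eqn:Q-bounds}
  \E[Q] \le 2 P_0 \quad \text{and} \quad \P(Q > 2 P_0) \le \delta.
\end{equation}

We first treat the averaged estimator. By~\eqref{eqn:loss-difference}
and~\eqref{eqn:single}, for all $s, t \in S$,
\begin{equation}
  \label{eqn:pairwise}
  \ell_s - \ell_t
  \le \Delta_{st} + 2 \sqrt{Q} \, \norm{\wtheta_s - \wtheta_t} + 2Q
  \le \Delta_{st} + \frac12 \norm{\wtheta_s - \wtheta_t}^2 + 4Q .
\end{equation}
For probability vectors $\pi$ and $\nu$, put
$\Phi(\pi, \nu) = \sum_t \nu_t \Phi(\pi, t)$, which is convex in $\pi$ and
linear in $\nu$. We have $\Delta_{st} = -\Delta_{ts}$ and
$\frac12 \sum_{s,t} \nu_s \nu_t \norm{\wtheta_s - \wtheta_t}^2
= \sum_s \nu_s \norm{\wtheta_s - \wtheta_\nu}^2$, so $\Phi(\nu, \nu) = 0$. The
minimax theorem then yields
\begin{equation*}
  \max_{t \in S} \Phi(\what{\pi}, t)
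  = \max_\nu \min_\pi \Phi(\pi, \nu) \le \max_\nu \Phi(\nu, \nu) = 0.
\end{equation*}
Averaging~\eqref{eqn:pairwise} with weights $\what{\pi}_s$, we find for every
$t \in S$ that
\begin{equation*}
  \norm{\wtheta_{\what{\pi}} - \theta_0}^2 - \ell_t
  = \sum_{s \in S} \what{\pi}_s
    \Big(\ell_s - \ell_t - \norm{\wtheta_s - \wtheta_{\what{\pi}}}^2\Big)
  \le \Phi(\what{\pi}, t) + 4Q \le 4Q .
\end{equation*}
Both claims in~\eqref{eqn:sharp-oracle} now follow from~\eqref{eqn:Q-bounds}.

For the selected estimator, note that $T(\wtheta_s) = T(\wtheta_s - \theta_0)$.
Hence for all $s \in S$,
\begin{equation}
  \label{eqn:uniform}
  \big|\msure(s) - \ell_s - \norm{Z}^2\big|
  = 2 \big|T(\wtheta_s - \theta_0) - \ip{Z}{\wtheta_s - \theta_0}\big|
  \le 2 \sqrt{Q \ell_s} + 2Q .
\end{equation}
Let $\ell_\star = \min_s \ell_s$. Comparing $\msure$ at $\what{s}$ and at a
minimizer of the loss gives
$(\sqrt{\ell_{\what{s}}} - \sqrt{Q})^2 \le (\sqrt{\ell_\star} + \sqrt{Q})^2 + 4Q$,
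and so $\sqrt{\ell_{\what{s}}} \le \sqrt{\ell_\star} + 4 \sqrt{Q}$. Squaring
this, and also substituting it in~\eqref{eqn:uniform}, we obtain
\begin{equation*}
  \max\Big\{\big|\ell_{\what{s}} + \norm{Z}^2 - \msure(\what{s})\big|, ~
    \ell_{\what{s}} - \ell_\star \Big\}
  \le 8 \sqrt{Q \ell_\star} + 16 Q .
\end{equation*}
Since $\E[\ell_\star] \le \ropt$, the Cauchy--Schwarz inequality
and~\eqref{eqn:Q-bounds} bound the mean of the right side by
$\sqrt{128 P_0 \ropt} + 32 P_0$. This proves~\eqref{eqn:selection}.

\subsection{Proof of Theorem~\ref{theorem:lower}}
\label{sec:proof-lower}

We use Assouad's method with priors that are hard to tell apart but have
rather different Bayes rules. Oscillating perturbations of a Gaussian prior
play a similar role in the empirical Bayes lower bounds of
\citet{PolyanskiyWu21}.

Take $\sigma = 1$ and $b = 1/(4 \sqrt{N})$, and let $w > 0$ satisfy
$e^{w^2} \le \sqrt{N}$. Divide the coordinates into $m$ blocks of size $N$.
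Independently for each block, draw a uniform sign $\xi$, and then draw the
coordinates of $\theta_0$ in that block independently from the density
\begin{equation*}
  \varphi_1(x) \big(1 + \xi b e^{w^2} \sin(2 w x)\big),
\end{equation*}
where $\varphi_a$ is the $\normal(0, a)$ density. Under the unperturbed prior
$\varphi_1$, the posterior of a coordinate is $\normal(y/2, 1/2)$, under which
$\sin(2wx)$ has mean $e^{-w^2} \sin(wy)$. So given $\xi$, the coordinates of
$Y$ in the block are independent with density
$p_\xi(y) = \varphi_2(y) (1 + \xi b \sin(w y))$. By Tweedie's formula, the
posterior mean given $\xi$ and $Y$ acts on each coordinate as
\begin{equation*}
  \bar{\theta}_\xi(y) = y + \frac{p_\xi'(y)}{p_\xi(y)}
  = \frac{y}{2} + \frac{\xi b w \cos(wy)}{1 + \xi b \sin(wy)}.
\end{equation*}
Define $g_\xi(y) = y/2 + \xi b w \cos(wy)$. Until further notice we work in
one block, with scalar functions applied coordinatewise. Since
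$|g_\xi - \bar{\theta}_\xi| \le 2 b^2 w$,
\begin{equation}
  \label{eqn:near-bayes}
  \E\norm{g_\xi(Y) - \bar{\theta}_\xi(Y)}^2 \le 4 N b^4 w^2 = \frac{w^2}{64 N}.
\end{equation}

Under $\varphi_2$ the mean of $\sin^2(wy)$ is at most $\frac12$, so the
chi-square divergence of $p_{\pm}^{\otimes N}$ from $\varphi_2^{\otimes N}$ is
at most $(1 + b^2/2)^N - 1 \le e^{1/32} - 1$. The total variation distance
between $p_+^{\otimes N}$ and $p_-^{\otimes N}$ is therefore at most
$(e^{1/32} - 1)^{1/2} < \frac14$. Also, as $\sin(wy) \cos^2(wy)$ is odd, the
mean of $\cos^2(wy)$ under $p_+$ is at least $\frac12$. Now let
$\widetilde{\theta}$ be the restriction to this block of any estimator. The
other blocks and any external randomness are independent of this block, so we
may condition on them. We get
\begin{align}
  \E\norm{\widetilde{\theta} - g_\xi(Y)}^2
  & \ge \frac14 \int \norm{g_+(y) - g_-(y)}^2
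    \min\{p_+^{\otimes N}(y), p_-^{\otimes N}(y)\} \, dy \nonumber \\
  & \ge N b^2 w^2 \Big(\frac12 - \frac14\Big) = \frac{w^2}{64}.
  \label{eqn:two-point}
\end{align}
Let $\widetilde{g}_{+}, \widetilde{g}_{-}$ be any functions satisfying
\begin{equation}
  \label{eqn:approximation}
  \E\norm{\widetilde{g}_\xi(Y) - g_\xi(Y)}^2 \le \frac{w^2}{1024}.
\end{equation}
Because $\bar{\theta}_\xi(Y) = \E[\theta_0 \mid \xi, Y]$ and $N \ge 24$,
inequalities~\eqref{eqn:near-bayes}--\eqref{eqn:approximation} give
\begin{align*}
  \E\norm{\widetilde{\theta} - \theta_0}^2
    - \E\norm{\widetilde{g}_\xi - \theta_0}^2
  & = \E\norm{\widetilde{\theta} - \bar{\theta}_\xi}^2
    - \E\norm{\widetilde{g}_\xi - \bar{\theta}_\xi}^2 \\
  & \ge \frac12 \E\norm{\widetilde{\theta} - g_\xi}^2
    - 3 \E\norm{g_\xi - \bar{\theta}_\xi}^2
    - 2 \E\norm{\widetilde{g}_\xi - g_\xi}^2
  \ge \frac{w^2}{256}.
\end{align*}
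For $s \in \{-1, 1\}^m$, let $\wtheta_s$ apply $\widetilde{g}_{s_i}$ in block
$i$. The oracle risk is at most the risk of the candidate indexed by the true
signs. Summing over blocks, and bounding the supremum over $\theta_0$ below by
the prior average, we conclude that $\mathfrak{M} \ge m w^2 / 256$.

For part (i), take $\widetilde{g}_\xi = g_\xi$ and
$w^2 = (\log N) / (2 + \tau^2)$. The function $g_\xi$ is the bagged version of
\begin{equation*}
  f_\xi(y) = \frac{y}{2} + \xi b w e^{\tau^2 w^2 / 2} \cos(wy),
\end{equation*}
and $f_\xi$ is $1$-Lipschitz because
$b w^2 e^{\tau^2 w^2/2} \le b e^{(1 + \tau^2/2) w^2} = \frac14$.

For part (ii), let $l = d + 1$ and $w^2 = l / (512 e)$, so that
$e^{w^2} \le \sqrt{N}$. Form $\widetilde{g}_\xi$ by replacing the cosine in
$g_\xi$ with its Taylor polynomial of degree $d$, whose error is at most
$|wy|^l / l!$. Using $p_\xi \le 2 \varphi_2$ and
$\int y^{2l} \varphi_2(y) dy \le 4^l \, l!$, we have
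\begin{equation*}
  \E\norm{\widetilde{g}_\xi(Y) - g_\xi(Y)}^2
  \le 2 N b^2 w^2 \frac{(4 w^2)^l}{l!}
  \le \frac{w^2}{8} \Big(\frac{4 e w^2}{l}\Big)^l \le \frac{w^2}{1024}.
\end{equation*}
This verifies~\eqref{eqn:approximation} and completes the proof.

\subsection{Proof of Lemma~\ref{lemma:sphere}}
\label{sec:proof-sphere}

We use B\'ezout's inequality in the following form~\cite[Sec.~11.5]{BochnakCoRo98}:
for a system of as many real polynomial equations as unknowns, the number of
real solutions with invertible Jacobian is at most the product of the degrees.

We start with maps between spheres of the same dimension. Let
$p : \R^{j+1} \to \R^{j+1}$ be a polynomial map of degree at most $D$, and let
$\psi = p / \norm{p}$ on $\{\eta \in \sphere^j : p(\eta) \neq 0\}$. For a unit
vector $x$, let $\Pi_x$ be the orthogonal projection onto $x^\perp$. Then
$\partial \psi = \norm{p}^{-1} \Pi_\psi \, \partial p$ maps $\eta^\perp$ to
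$\psi(\eta)^\perp$. Let $\mathcal{N}(x)$ count the points $\eta$ with
$\psi(\eta) = x$ at which this map is invertible. Each point counted by
$\mathcal{N}(x)$ or $\mathcal{N}(-x)$ is a solution, with invertible
Jacobian, of the system
\begin{equation*}
  \Pi_x \, p(\eta) = 0, \qquad \norm{\eta}^2 = 1,
\end{equation*}
which in a basis of $x^\perp$ consists of $j$ equations of degree at most $D$
and one quadratic equation. Hence
$\mathcal{N}(x) + \mathcal{N}(-x) \le 2 D^j$. For $\eta$ and $x$ uniform on
$\sphere^j$, the area formula gives
\begin{equation}
  \label{eqn:area}
  \E\big[|\det \partial \psi(\eta)| \, \indic{p(\eta) \neq 0}\big]
  = \E[\mathcal{N}(x)] \le D^j .
\end{equation}

We now reduce to this case by random projections of the domain and the range.
Let $U \in \R^{(k+1) \times (j+1)}$ be a uniformly random matrix with
orthonormal columns, let $A \in \R^{(j+1) \times (k+1)}$ be standard Gaussian,
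with $U$, $A$, and $\eta$ independent, and take $p(\eta) = A F(U \eta)$. The
point $\omega = U \eta$ is uniform on $\sphere^k$. Given $\omega$, the matrix
$U$ maps $\eta^\perp$ isometrically onto a uniformly random $j$-dimensional
subspace of $\omega^\perp$.

On the event $F(\omega) \neq 0$, write $\Psi = F / \norm{F}$, and let
$M \in \R^{(k+1) \times j}$ represent $\partial \Psi(\omega) U$ in an
orthonormal basis of $\eta^\perp$. Almost surely on this event,
$A \Psi(\omega) \neq 0$ and
\begin{equation*}
  \partial \psi(\eta) = \norm{A \Psi(\omega)}^{-1} \, \Pi_{\psi(\eta)} A M .
\end{equation*}
Condition on $U$ and $\eta$. The columns of $M$ are orthogonal to the unit
vector $\Psi(\omega)$, so $AM$ is independent of $A \Psi(\omega)$. It follows
that $|\det \partial \psi(\eta)|$ has the law of
$\vol(M) \, \chi_{j+1}^{-j} \prod_{i=1}^j \chi_i$ with independent factors,
where $\vol(M) = \det(M^T M)^{1/2}$. From
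$\E[\chi_i^a] = 2^{a/2} \Gamma(\frac{i + a}{2}) / \Gamma(\frac{i}{2})$ we get
\begin{equation*}
  \prod_{i=1}^j \E[\chi_i]
  = \frac{2^{j/2} \, \Gamma(\frac{j+1}{2})}{\Gamma(\frac12)}
  = \frac{1}{\E[\chi_{j+1}^{-j}]}.
\end{equation*}
The conditional mean of $|\det \partial \psi(\eta)|$ is thus $\vol(M)$, and
averaging~\eqref{eqn:area} over $A$ and $U$ yields
\begin{equation}
  \label{eqn:volume}
  \E\big[\vol(M) \, \indic{F(\omega) \neq 0}\big] \le D^j .
\end{equation}

It remains to bound $\vol(M)$ from below. Condition on $\omega$, and use the
ordered right singular vectors of $\partial \Psi(\omega)$ as a basis of
$\omega^\perp$. Represent the random subspace by a uniform orthonormal frame
$U' \in \R^{k \times j}$, and let $U_0$ consist of its first $j$ rows.
Discarding the contribution of the other rows to $M^T M$ shows that
$\vol(M) \ge \gamma_j(\partial \Psi(\omega))^j \, |\det U_0|$. A standard
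Gaussian $k \times j$ matrix factors as $U'$ times an independent triangular
matrix, whose diagonal entries are independent copies of
$\chi_k, \ldots, \chi_{k-j+1}$. Taking determinants of the first $j$ rows,
and recalling that $k = 2j + 1$, we obtain
\begin{equation*}
  \E|\det U_0|
  = \frac{\prod_{i=1}^j \E[\chi_i]}{\prod_{i=j+2}^{2j+1} \E[\chi_i]}
  = \frac{\Gamma(\frac{j+1}{2}) \, \Gamma(\frac{j}{2} + 1)}
    {\Gamma(\frac12) \, \Gamma(j + 1)} = 2^{-j}
\end{equation*}
by the duplication formula. So~\eqref{eqn:volume} implies
$\E[\gamma_j(\partial \Psi(\omega))^j \indic{F(\omega) \neq 0}] \le (2D)^j$.
Finally, $\norm{F} \, \partial \Psi = \partial F - \Psi \Psi^T \partial F$
differs from $\partial F$ by a map of rank at most one. Therefore
$\gamma_{j+1}(\partial F) \le \norm{F} \, \gamma_j(\partial \Psi)$, which gives
the lemma.

\subsection{Proof of Lemma~\ref{lemma:single}}
\label{sec:proof-single}

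The second condition in~\eqref{eqn:single} is preserved when $P_0$ increases.
Since $j \ge 4$, we have $(Q - P_0)_+ \le P_0 (Q / P_0)^{j/4}$, so that
condition holds whenever
\begin{equation}
  \label{eqn:moment-suffices}
  P_0 \ge e^4 \lp{Q}{j/4}.
\end{equation}

\paragraph{Polynomial maps}
If $u \equiv 0$, take $Q = 0$. Otherwise let
$Q = (T(u) - \ip{Z}{u(Y)})^2 / \norm{u(Y)}^2$. Then $\sqrt{Q}$ is the product
of the ratio in Theorem~\ref{theorem:median} and a variable distributed as
$\chi_k$. By the Cauchy--Schwarz inequality,
\begin{equation*}
  \lp{Q}{j/4} \le (2d + 4)^2 \lp{\chi_k}{j}^2 \le (2d + 4)^2 (k + j),
\end{equation*}
and \eqref{eqn:moment-suffices} proves (a).

\paragraph{Bagged maps}
That bagging damps high-order terms is well known; see, for
example,~\cite{BujaSt16}. Here we quantify this with the Hermite expansion
$f(\theta_0 + \sqrt{1 + \tau^2} \, z) = \sum_{l \ge 0} f^{(l)}(z)$, where each
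coordinate of $f^{(l)}$ is a combination of Hermite polynomials of total
degree $l$. Put $a_l = \E\norm{f^{(l)}(Z)}^2$ and $\kappa = \log(1 + \tau^2)$.
Then $\sum_{l \ge 1} a_l \le v$, the Jacobians $\nabla f^{(l)}(Z)$ are
orthogonal in $L^2$ with $\E\lfro{\nabla f^{(l)}(Z)}^2 = l a_l$, and Mehler's
formula gives
\begin{equation}
  \label{eqn:mehler}
  u(\theta_0 + z) = \sum_{l \ge 0} e^{-\kappa l / 2} f^{(l)}(z),
\end{equation}
with convergence in $L^2$ of the series and of its Jacobian. Choose
\begin{equation*}
  d = \Big\lceil \frac{2}{\kappa}
    \Big(2j + \log\big((1 + 2/\kappa)(1 + v)\big)\Big) \Big\rceil,
\end{equation*}
and write $u = p + q$, where the polynomial $p$ collects the terms
of~\eqref{eqn:mehler} with $l \le d$. As
$l + 1 \le (1 + 2/\kappa) e^{\kappa l / 2}$,
\begin{equation}
  \label{eqn:tail}
  \E\norm{q(Y)}^2 + \E\lfro{\nabla q(Y)}^2
  = \sum_{l > d} (l + 1) e^{-\kappa l} a_l
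  \le (1 + 2/\kappa) e^{-\kappa d / 2} v \le e^{-2j}.
\end{equation}

Recall the matrix $B(\cdot)$ from~\eqref{eqn:B-def}, which is linear in its
argument. An off-diagonal entry of $B(q)$ has second moment
$\E\lfro{\nabla q}^2$. Given $Y$, a diagonal entry has mean
$\tr \nabla q - \ip{Z}{q}$ and variance at most $2 \lfro{\nabla q}^2$.
By~\eqref{eqn:second-order-stein} and~\eqref{eqn:tail}, every entry has second
moment at most $3 e^{-2j}$, and so $\E\opnorm{B(q)} \le \sqrt{3} \, k e^{-j}$.

Let $Q_1$ and $P_1 = C (d + 1)^2 k$ be the quantities constructed above for
$p$, so that $|\med(B(p))| = \sqrt{Q_1} \, \norm{p(Y)}$. By Weyl's inequality,
\begin{equation*}
  |\med(B(u))|
  \le \sqrt{Q_1} \big(\norm{u(Y)} + \norm{q(Y)}\big) + \opnorm{B(q)}.
\end{equation*}
The first part of~\eqref{eqn:single} therefore holds with
$Q = Q_1 + \norm{q(Y)}^2 + \opnorm{B(q)}$. Moreover,
\begin{equation*}
  \E[(Q - P_1)_+] \le e^{-j} P_1 + e^{-2j} + \sqrt{3} \, k e^{-j}
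  \le e^{-j} (P_1 + 2k).
\end{equation*}
Since $P_1 + 2k \le C_\tau k (k + \log(1 + v))^2$, this proves (b).

\paragraph{Bagged Lipschitz maps}
In this part $C$ may depend on $\tau$ and $h$. We undo a small part of the
bagging, which lets us use the independent pair of the coupled
bootstrap~\cite{OliveiraLeTi24}. Set
\begin{equation*}
  \alpha = \frac{1}{\log(e + v/k)}, \qquad
  \epsilon = e^{\alpha \kappa} - 1 \in [\alpha \kappa, \tau^2], \qquad
  \mu^2 = \E\norm{u(Y)}^2 .
\end{equation*}
Define $g(y) = \E[f(y + \sqrt{\tau^2 - \epsilon} \, V)]$ and
$X = Y + \sqrt{\epsilon} \, V$. Both $g$ and $u$ are $h$-Lipschitz, and
\begin{equation}
  \label{eqn:unbag}
  u(Y) = \E[g(X) \mid Y], \qquad
  \nabla u(Y) = \epsilon^{-1/2} \, \E[g(X) V^T \mid Y].
\end{equation}
By~\eqref{eqn:mehler}, $\mu^2 = \sum_{l \ge 0} e^{-\kappa l} a_l$. Mehler's
formula for $g$ and H\"older's inequality give
\begin{equation*}
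  \E\norm{g(X)}^2 = \sum_{l \ge 0} e^{-(1 - \alpha) \kappa l} a_l
  \le \mu^2 + (\mu^2 + k)^{1 - \alpha} v^\alpha
  \le \mu^2 + e (\mu^2 + k),
\end{equation*}
where the last step uses $(v/k)^\alpha \le e$. Gaussian concentration for the
Lipschitz function $\norm{g}$ then shows that
\begin{equation}
  \label{eqn:g-moment}
  \lp{\, \norm{g(X)} \,}{k} \le C (\mu + \sqrt{k}).
\end{equation}

We compare both $\ip{Z}{u(Y)}$ and $T(u)$ with $\tr \nabla u(Y)$.
By~\eqref{eqn:unbag},
\begin{equation*}
  \ip{Z}{u(Y)} - \tr \nabla u(Y)
  = \E\big[\ip{Z - \epsilon^{-1/2} V}{g(X)} \mid Y\big].
\end{equation*}
The vector $Z - \epsilon^{-1/2} V \sim \normal(0, (1 + 1/\epsilon) I_n)$ is
independent of $X$. Jensen's inequality and~\eqref{eqn:g-moment} thus give
\begin{equation}
  \label{eqn:stein-moment}
  \lp{\ip{Z}{u(Y)} - \tr \nabla u(Y)}{k}
  \le C \sqrt{k / \alpha} \, (\mu + \sqrt{k}).
\end{equation}
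Next let $J$ be a fixed $n \times n$ matrix, and let $\mathcal{X}$ be a
$\frac14$-net of $\sphere^{k-1}$ with at most $9^k$ points. The standard net
bound on the operator norm~\cite[Ch.~4]{Vershynin18} gives
\begin{equation*}
  |\med(W^T J W) - \tr J|
  \le 2 \max_{x \in \mathcal{X}} \big|(Wx)^T J (Wx) - \tr J\big|.
\end{equation*}
By the Hanson--Wright inequality~\cite[Ch.~6]{Vershynin18}, each term in the
maximum has $L^k$ norm at most $C(\sqrt{k} \lfro{J} + k \opnorm{J})$, and
taking the maximum multiplies this bound by at most
$|\mathcal{X}|^{1/k} \le 9$. We apply this conditionally on $Y$ with
$J = \nabla u(Y)$. Here $\opnorm{J} \le h$, while \eqref{eqn:unbag} and
Bessel's inequality give
$\lfro{J}^2 \le \epsilon^{-1} \E[\norm{g(X)}^2 \mid Y]$. Combining these facts
with~\eqref{eqn:g-moment} and~\eqref{eqn:stein-moment}, we see that
\begin{equation*}
  A_1 \defeq \frac{|T(u) - \ip{Z}{u(Y)}|}{\mu + \sqrt{k}}
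  \quad \text{satisfies} \quad \lp{A_1}{k} \le C \sqrt{k / \alpha}.
\end{equation*}

Finally, let $A_2 = (\mu - \norm{u(Y)})_+ + \sqrt{k}$. The Gaussian Poincar\'e
inequality gives $\mu \le \E\norm{u(Y)} + h$, so
$\lp{A_2}{k} \le C \sqrt{k}$ by concentration. With $Q = A_1^2 + A_2^2$,
\begin{equation*}
  |T(u) - \ip{Z}{u(Y)}| \le A_1 \big(\norm{u(Y)} + A_2\big)
  \le \sqrt{Q} \, \norm{u(Y)} + Q,
\end{equation*}
and $\lp{Q}{j/4} \le \lp{Q}{k/2} \le C k / \alpha$. Part (c) now follows
from~\eqref{eqn:moment-suffices}.

\end{document}
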